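# Lexicalized Well-Founded Grammars: What the Ontology Adds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lexicalized Well-Founded Grammar accepts a phrase only if its semantic representation, read as a query, succeeds in an ontology. This paper asks how the class of languages generated by these grammars depends on the ontology. We prove two gap theorems that hold for every ontology, finite or infinite. Either all grammars over the ontology generate context-free languages, or one of them generates a language that is not even multiple context-free. If one of them generates the copy language, then another generates an NP-hard language. For ontologies axiomatized in the Horn description logic $\mathcal{ELHI}$, we give a complete and decidable classification into three cases: context-free, polynomial-time but not semilinear, and reaching NP-completeness. Finally, we show that the four noun-compound rules learned by Muresan, Muresan and Klavans generate an NP-complete language over one fixed ontology.

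**Keywords** Constraint-based grammars, ontologies, generative capacity, mild context-sensitivity, description logics.

## 1. Introduction

Systems for language understanding often divide their work between a grammar, which proposes analyses, and a knowledge source, which rejects those that make no sense. The power of the first component has been studied in detail. A common target is *mild context-sensitivity* (Joshi, 1985): a formalism should express cross-serial dependencies, usually modeled by the copy language, while keeping polynomial parsing and constant growth. Multiple context-free grammars (Seki, Matsumura, Fujii, & Kasami, 1991) are a standard class with these properties, and they subsume Tree-Adjoining Grammars.

Lexicalized Well-Founded Grammars (LWFGs) make the division of work precise (Muresan, Muresan, & Klavans, 2005). Their feature structures are flat, and every rule submits the semantic representation of its phrase to an ontology. The interface is meant to accept any ontology, and the rules may overgenerate because the ontology will correct them. Later work developed their learning theory and their parser (Muresan & Rambow, 2007; Muresan, 2010, 2011).

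To our knowledge, it has not been asked what the ontology contributes to the languages generated. A finite list of facts contributes nothing (Lemma 2). But ontologies are often given by axioms, and "every person has a mother, who is a person" already describes an unbounded chain of individuals. One might hope that a well-chosen ontology supplies just the moderate extra power that natural language needs.

The closest results come from query answering. Kikot, Kontchakov and Zakharyaschev (2011) showed that ontologies make tree-shaped queries NP-hard. Bienvenu et al. (2017) proved this for one fixed ontology of infinite depth, whereas queries of bounded treewidth are tractable over ontologies of bounded depth. Classifications of individual ontologies have mainly concerned data complexity (Lutz & Wolter, 2017). For a grammar the data are fixed, and it is the query that grows with the sentence.

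In this paper we report three results. First, no ontology makes LWFGs mildly context-sensitive. An ontology that takes them beyond the context-free languages takes them beyond the multiple context-free ones, and an ontology that permits copying permits NP-hard languages. Second, we classify all ontologies axiomatized in $\mathcal{ELHI}$. The boundary of tractability is exponential growth of a universal model, so infinite depth alone does not cause hardness. Third, NP-completeness arises for a published, learned grammar of noun compounds.

Section 2 defines grammars over an ontology. Sections 3 and 4 prove the two gap theorems, and Section 5 gives the classification. Section 6 treats noun compounds, and Section 7 concludes.

## 2. Grammars over an Ontology

We fix a set $\mathcal U$ of *values*. It contains the constants $c_1,c_2,\dots$, which are the names a grammar may mention, and as many anonymous values as needed. A *term* is a variable or a constant.

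**Definition 1.** An *ontology* is a set $O\subseteq\mathcal U^3$ of *facts*. An *atomic predicate* has the form $t_1.t_2=t_3$, where the $t_i$ are terms. It is true under an assignment of values to variables if the values of $t_1,t_2,t_3$ form a fact. A *body* $b$ is a finite conjunction of atomic predicates. The constraint $\Phi_{onto}(b)$ holds if some assignment makes $b$ true.

We write $\doteq$ for equality of values. All bodies in the grammars of Muresan et al. are conjunctions, and we consider no other connective in bodies.

In an LWFG each phrase carries a semantic molecule $h\bowtie b$. The head $h$ is a flat feature structure whose attributes are fixed by the category, so we write it as a tuple of terms. The compositional constraint $\Phi_{comp}$ of a rule equates attributes with each other or with constants. We write it in solved form, giving equated attributes the same term.

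**Definition 2.** An *LWFG* $G$ has finitely many words, finitely many categories with arities, a start category $S$, and finitely many rules of two kinds:

(i) *lexical rules* $A(\bar t)\to a : b$, where $a$ is a word and $b$ is a body;

(ii) *production rules* $A(\bar t_0)\to B_1(\bar t_1)\cdots B_n(\bar t_n)$, where $n\ge1$ and each variable of $\bar t_0$ occurs on the right.

The categories are partially ordered with $S$ greatest. Each category has a lexical rule, or a production rule whose right-hand categories are all smaller.

**Definition 3.** A *ground category* is an expression $A(\bar u)$, where $\bar u$ is a tuple of values. An *instance* of a rule is obtained by assigning values to its variables. For a lexical rule the assignment must make the body true in $O$, and the instance *uses* the resulting facts. The instances form a context-free grammar, usually infinite. The language $L(G,O)$ consists of the strings derived in it from the ground categories $S(\bar u)$. We put
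$$\mathcal L(O)=\{L(G,O)\mid G\text{ is an LWFG}\}.$$

This agrees with the original definition. There, the body of a phrase is the conjunction of the bodies of its parts under the most general solution of $\Phi_{comp}$, and $\Phi_{onto}$ is tested at every node. The body at the root contains an instance of every lower body, so all tests succeed exactly when the last one does. The last test succeeds exactly when rule instances can be chosen consistently throughout the tree. We disregard the empty string and the empty language when comparing language classes.

It is convenient to allow *mixed rules* $A(\bar t)\to\gamma:b$, where $\gamma$ is a sequence of words and categories with arguments that contains at least one word.

**Lemma 1.** *Allowing mixed rules and dropping the order on categories does not change $\mathcal L(O)$.*

*Proof.* Replace each occurrence of a word in a mixed rule by a new preterminal. One of them receives the body $b$ and a head listing the variables of $b$ and $\bar t$. The others receive empty heads and bodies. (If bodies must be non-empty, use $X.Y=Z$ with fresh variables, which is satisfiable whenever $O\neq\emptyset$.)

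Next delete the categories that derive no string when arguments and bodies are ignored. Order the rest by the least height of such a derivation, and add a new start category above them. □

**Lemma 2.** *Fix an LWFG $G$.*

*(i) A derivation of a string of length $n$ uses $O(n)$ facts.*

*(ii) Suppose $h:\mathcal U\to\mathcal U$ fixes the constants of $G$ and maps the facts used by a derivation into $O'$. Applying $h$ gives a derivation of the same string over $O'$.*

*(iii) For a finite ontology $F$, the language $L(G,F)$ is generated by a finite set of rule instances, computable in time polynomial in $|F|$. In particular, it is context-free.*

*Proof.* Only lexical rules use facts, which gives (i). The map $h$ sends instances to instances, which gives (ii). For (iii), let $V$ consist of $c_1$ and the values occurring in $F$ or $G$. Apply (ii) to the map that fixes $V$ and sends everything else to $c_1$. It follows that the instances with values in $V$ suffice. □

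## 3. The Gap above the Context-Free Languages

### 3.1 Ontologies of Finite Index

A phrase communicates with its context through boundedly many head variables. We measure how much information these variables can carry.

**Definition 4.** A *$k$-query* is a formula built with $\wedge$ and $\exists x_1,\dots,\exists x_k$ from atomic predicates and equations over the terms $x_1,\dots,x_k,c_1,\dots,c_k$. Variables may be quantified repeatedly. Two $k$-queries are *compatible* if their conjunction is satisfiable in $O$. We write $\varphi\approx_k\varphi'$ if $\varphi$ and $\varphi'$ are compatible with the same $k$-queries. The ontology has *finite index* if $\approx_k$ has finitely many classes for every $k$.

This is a bounded-variable analogue of the condition by which Bodirsky, Hils and Martin (2012) characterize the constraint satisfaction problems with finite or $\omega$-categorical templates.

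**Example.** Let $O$ consist of the facts $(p,\mathit{before},q)$ for rationals $p<q$. The permutations of $\mathcal U$ that preserve $O$ and fix $c_1,\dots,c_k$ have finitely many orbits on $k$-tuples. Every $k$-query defines a union of orbits, so $O$ has finite index. No finite ontology satisfies the same bodies, since $O$ has arbitrarily long chains and no cycles.

**Lemma 3.** *The relation $\approx_k$ is a congruence for $\wedge$ and each $\exists x_i$, and it preserves satisfiability.*

*Proof.* The query $\varphi\wedge\chi$ is compatible with $\theta$ iff $\varphi$ is compatible with $\chi\wedge\theta$, and symmetrically for $\chi\wedge\varphi$. The query $\exists x_i\varphi$ is compatible with $\theta$ iff $\varphi$ is compatible with $\exists x_i\theta$. Satisfiability is compatibility with $c_1\doteq c_1$. □

### 3.2 The First Gap Theorem

We use the following facts about a multiple context-free grammar (Seki et al., 1991). Its nonterminals derive tuples of at most $f$ strings, for some $f$. It may be assumed non-deleting: each rule builds its tuple by concatenating terminals and the components of its children's tuples, using every component exactly once. Removing the subtree at a node labeled $N$ from a complete derivation therefore leaves a *context* of $N$. This is a sequence of at most $f+1$ strings separated by gaps, one gap for each component. Filling the gaps with any tuple derived from $N$ gives a string of the language.

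**Theorem 1 (First Gap Theorem).** *For every ontology $O$ the following are equivalent:*

*(i) $O$ has finite index;*

*(ii) $\mathcal L(O)$ is the class of context-free languages;*

*(iii) every language in $\mathcal L(O)$ is multiple context-free.*

*Proof.* (i)⇒(ii). This direction follows the filtering argument for recognizable sets (Courcelle, 1990). Given $G$, choose variables $\bar x$ that do not occur in it. To each derivation tree $\tau$ built from uninstantiated rules we attach a query $\varphi_\tau$. For a lexical rule and a production rule at the root, respectively, it is
$$\exists\bar z\,(\bar x\doteq\bar t\wedge b),\qquad\qquad
\exists\bar z\,\Big(\bar x\doteq\bar t_0\wedge\bigwedge_i\exists\bar x\,(\bar x\doteq\bar t_i\wedge\varphi_{\tau_i})\Big).$$
Here $\bar z$ lists the variables of the rule, the $\tau_i$ are the immediate subtrees, and $\bar x$ is cut to the appropriate arity. An empty conjunction is read as $c_1\doteq c_1$.

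By induction, $\varphi_\tau(\bar u)$ holds iff $\tau$ can be instantiated with the values $\bar u$ at its root. All the $\varphi_\tau$ are $k$-queries for one $k$ depending on $G$. By Lemma 3, the class of $\varphi_\tau$ is determined by the rule at the root and the classes of the $\varphi_{\tau_i}$. The finitely many pairs (category, class) are therefore the nonterminals of a context-free grammar. Starting from the pairs of $S$ with a satisfiable class, it generates $L(G,O)$. Conversely, every context-free language is obtained with empty heads and bodies.

(ii)⇒(iii) holds because context-free grammars are multiple context-free.

(iii)⇒(i). Fix $k$. Write $k$-queries in prefix notation, treating each atomic predicate or equation $\alpha$ as one word $\langle\alpha\rangle$. The vocabulary is finite. With $\bar x=(x_1,\dots,x_k)$, take the rules
$$\begin{aligned}
&Q(\bar x)\to\langle\alpha\rangle:\alpha &&\text{for each atomic predicate }\alpha,\\
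&Q(\bar x\theta)\to\langle\alpha\rangle &&\text{for each equation }\alpha\text{ with most general solution }\theta,\\
&Q(\bar x)\to\wedge\;Q(\bar x)\,Q(\bar x), && Q(\bar x)\to\exists_i\;Q(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_k),\\
&S(\bar x)\to\#, && S(\bar x)\to S(\bar x)\,Q(\bar x)\,\#.
\end{aligned}$$
Then $Q(\bar u)$ derives exactly the $k$-queries true at $\bar u$. The grammar generates
$$L_k=\{\#\varphi_1\#\cdots\#\varphi_m\#\mid\varphi_1\wedge\dots\wedge\varphi_m\text{ is satisfiable}\}.$$

By (iii), some non-deleting multiple context-free grammar $H$ generates $L_k$. Let each of its rules have at most $r$ children and at most $r$ occurrences of terminals. For a nonterminal $N$, define two sets of $k$-queries:

- $\varphi\in In(N)$ if $\#\varphi\#$ occurs within one component of some tuple derived from $N$;
- $\psi\in Out(N)$ if $\#\psi\#$ occurs within one string of some context of $N$.

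We claim that
$$\varphi\text{ and }\psi\text{ are compatible}\iff\varphi\in In(N)\text{ and }\psi\in Out(N)\text{ for some }N.\tag{1}$$

If the right side holds, insert the tuple into the context. The resulting string of $L_k$ has both $\varphi$ and $\psi$ among its conjuncts, so they are compatible.

Conversely, let $\varphi$ and $\psi$ be compatible. Repeating a conjunct does not affect satisfiability, so $w=\#(\varphi\#\psi\#)^m$ belongs to $L_k$ for every $m$. Put $p=|\varphi\#\psi\#|$. Every factor of $w$ of length at least $2p$ contains both $\#\varphi\#$ and $\#\psi\#$. Choose $m$ so that $|w|\ge 2pfr+2p(f+1)$.

In a derivation of $w$, take a lowest node whose tuple has total length at least $2pf$, and let $N$ be its label. One component has length at least $2p$, so $\varphi\in In(N)$. Every child of the node has total length below $2pf$, so the node has total length at most $2pfr$. Its context thus has total length at least $2p(f+1)$, and one string of the context has length at least $2p$. Hence $\psi\in Out(N)$, proving (1).

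By (1), the class of $\varphi$ is determined by the set $\{N\mid\varphi\in In(N)\}$. There are finitely many such sets. □

## 4. The Cost of Copying

Theorem 1 leaves open whether some ontology provides cross-serial dependencies and polynomial parsing outside the multiple context-free languages. Let $\mathit{Copy}=\{ww\mid w\in\{0,1\}^+\}$. We show that any LWFG for $\mathit{Copy}$ stores long strings in its head values, and that a second grammar can consult those values repeatedly.

**Definition 5.** A ground category $\alpha$ *occurs at* $(i,j)$ if some $S(\bar u)$ derives $z\,\alpha\,z'$, where $z$ and $z'$ are strings of words with $|z|=i$ and $|z'|=j$.

**Lemma 4.** *Let $L(G,O)=\mathit{Copy}$, and let $r\ge2$ bound the length of the right-hand sides of $G$.*

*(i) If $\alpha$ occurs at $(i,j)$ and $\ell\le i+j$, then $\alpha$ derives at most one string of length $\ell$.*

*(ii) Every derivation of $ww$, with $|w|=n$, has a node whose yield has a length $\ell$ with $n/r<\ell\le n$.*

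*(iii) Derivations of all the strings $ww$ with $|w|=n$ together involve at least $2^{n/r}/(2n)^2$ ground categories.*

*Proof.* (i) Fix $z,z'$ as in Definition 5. If $\alpha$ derives $v$ of length $\ell$, then $zvz'\in\mathit{Copy}$, and $v$ occupies at most half of this string. Each letter of $v$ therefore has its twin in $z$ or $z'$.

(ii) Descend from the root, always to a child with a longest yield, until the length is at most $n$.

(iii) Assign to $w$ the ground category and the position $(i,j)$ of a node given by (ii). By (i), these determine more than $n/r$ letters of $w$, so they are assigned to at most $2^{n-n/r}$ strings. There are at most $(2n)^2$ positions. □

The count in (iii) follows the method of Filmus (2011). Sharing one truth assignment among many clauses, as we do next, goes back to Rounds (1973).

We write a clause over $p$ propositional variables as a string of $p$ *marks* from $\{+,-,o\}$. The $i$th mark says whether variable $i$ occurs positively, negatively or not at all. The bit 1 *satisfies* $+$, and the bit 0 satisfies $-$. A bit string satisfies a string of marks of the same length if it does so in some position. Deciding whether a non-empty list of clauses has a common satisfying string is NP-complete.

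**Theorem 2 (Second Gap Theorem).** *For every ontology $O$, if $\mathit{Copy}\in\mathcal L(O)$, then $\mathcal L(O)$ contains an NP-hard language.*

*Proof.* Let $G$ and $r$ be as in Lemma 4. For each category $A$ introduce categories $A^0,A^1,A^2,A^*$ of the same arity, with the following rules.

- Each lexical rule $A(\bar t)\to\sigma:b$ gives $A^0(\bar t)\to\lambda:b$ for every mark $\lambda$. It also gives $A^1(\bar t)\to\lambda:b$ for the mark $\lambda$ that $\sigma$ satisfies.
- Each production rule gives a copy with superscript 0 everywhere. For $s\in\{1,2\}$, it also gives every copy with superscript $s$ on the left and on exactly one right-hand category, and 0 elsewhere.
- Each category gives $A^2(\bar x)\to[\,A^*(\bar x)\,]$, $\;A^*(\bar x)\to A^1(\bar x)$ and $A^*(\bar x)\to A^*(\bar x)\,\#\,A^1(\bar x)$.

By induction, $A^0(\bar u)$ derives a string of marks $c$ iff $A(\bar u)$ derives some string of length $|c|$. Likewise, $A^1(\bar u)$ derives $c$ iff $A(\bar u)$ derives a string satisfying $c$. Consequently some $S^2(\bar u)$ derives
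$$o^i\,[\,c'_1\#\cdots\#c'_m\,]\,o^j\tag{2}$$
iff a single ground category that occurs at $(i,j)$ derives, for each $t\le m$, a string satisfying $c'_t$.

Add a new word $\diamond$ and a new start category $Z$. Its rules are $Z\to\diamond\,S^2(\bar x)\,\diamond$, together with $Z\to aZ$ and $Z\to Za$ for all words $a$. Call the resulting grammar $G'$.

Given clauses $c_1,\dots,c_m$ over $p$ variables, put $n=2rp$. Consider every pair $(i,j)$ for which $\ell=2n-i-j$ satisfies $2p<\ell\le n$. Let $d\in\{0,\dots,p-1\}$ be such that $p$ divides $i+d$. Form the block (2) with $c'_t=o^d\,c_t\,o^{\ell-d-p}$. Concatenate all these blocks, with $\diamond$ between them and at both ends. This takes polynomial time, and $G'$ generates the result iff some $S^2(\bar u)$ derives one of the blocks.

Suppose $y\in\{0,1\}^p$ satisfies all the clauses. Apply Lemma 4(ii) to $w=y^{2r}$. It gives a ground category that occurs at one of our pairs $(i,j)$ and derives a string $v$ of length $\ell$. Since $p$ divides $i+d$, positions $d+1,\dots,d+p$ of $v$ spell $y$. Thus $v$ satisfies every $c'_t$, and the block for $(i,j)$ is derived.

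Conversely, suppose the block for $(i,j)$ is derived. Then one ground category occurring at $(i,j)$ derives strings $v_1,\dots,v_m$ that satisfy $c'_1,\dots,c'_m$. They all have length $\ell\le n\le i+j$, so by Lemma 4(i) they are equal. Their positions $d+1,\dots,d+p$ satisfy all the clauses. □

## 5. Classifying Terminologies

We now consider ontologies given by axioms in the usual normal form of $\mathcal{ELHI}$.

**Definition 6.** A *terminology* $K$ has finitely many concept names, slots and individuals, with at least one individual. These are distinct constants, different from $isa$. A *role* is a slot $s$ or its inverse $s^-$. The terminology consists of finitely many assertions $A(c)$ and $s(c,d)$, and finitely many axioms
$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B\ \ (n\ge0),\qquad \exists\rho.A\sqsubseteq B,\qquad A\sqsubseteq\exists\rho.B,\qquad\rho\sqsubseteq\rho',$$
where $\rho,\rho'$ are roles. Here $\sqsubseteq$ is inclusion, $\sqcap$ is intersection, and $\exists\rho.A$ is the set of elements linked by $\rho$ to a member of $A$.

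A model of $K$, with individuals denoting themselves, is an ontology with facts $(e,isa,A)$ and $(e,s,e')$. Over $K$, the constraint $\Phi_{onto}(b)$ means entailment: $b$ is satisfiable in every model. Entailment of conjunctive queries is decidable for the larger logic Horn-$\mathcal{SHIQ}$ (Eiter, Gottlob, Ortiz, & Šimkus, 2008).

### 5.1 The Demand Graph

It is standard that a single tree-like model decides entailment. We need a version without redundant elements, so that a grammar can move through it deterministically.

The *type* of an element is the set of concept names to which it belongs. Let $R$ be a non-empty set of roles and $N$ a set of concept names. An element $e'$ *meets* $(R,N)$ *at* $e$ if every role in $R$ links $e$ to $e'$ and the type of $e'$ includes $N$.

**Definition 7.** A set $M$ of concept names *forces* $(R,N)$ if, in every model of the axioms, $(R,N)$ is met at every element whose type includes $M$. The *demands* of $M$ are the forced pairs that are maximal under componentwise inclusion.

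Forcing is an entailment problem, so demands are computable. Algorithm 1 records the demands that require a new element. We write $R^-$ for the set of inverses of the roles in $R$.

**Algorithm 1:** Demand_Graph($K$)

```
foreach individual c do
    create the vertex c
    M ← the concept names that K entails for c
    foreach demand (R,N) of M do
        if no individual is entailed by K to meet (R,N) at c
            then add the edge c → (M,R,N)
foreach vertex (M,R,N), including those added by this loop, do
    foreach demand (R',N') of N do
        if not (R' ⊆ R⁻ and N' ⊆ M)
            then add the edge (M,R,N) → (N,R',N')
return the finite graph Γ
```

The ontology $O_K$ has as its elements the paths of $\Gamma$ that start at individuals. The *depth* of an element is its length. The paths of length 0 are the individuals, and they carry all facts that $K$ entails about them. A longer path ending at $(M,R,N)$ has type $N$. Its *parent*, obtained by deleting the last edge, is linked to it by exactly the roles in $R$. There are no other facts.

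**Lemma 5.** *(i) A body is entailed by $K$ iff it is satisfiable in $O_K$.*

*(ii) A child of $e$ that ends at $(M,R,N)$ is the only element meeting $(R,N)$ at $e$.*

*Proof.* (i) We first check that $O_K$ is a model. Every type in $O_K$ is *closed*: it contains each concept name that it implies under the axioms. For individuals this holds by construction, and for other elements by the maximality of demands. This gives the axioms of the first form.

Axioms of the second and fourth forms hold between individuals, because all entailed facts are present. Consider a parent and a child ending at $(M,R,N)$. Anything that such an axiom concludes from their link also holds in every model wherever $(R,N)$ is met at an element whose type includes $M$. A conclusion about the child or the link is therefore in $N$ or $R$, by maximality. A conclusion about the parent is in $M$, since $M$ is closed and forces $(R,N)$.

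For an axiom $A\sqsubseteq\exists\rho.B$, a type containing $A$ forces $(\{\rho\},\{B\})$. This pair lies below a demand, and every demand is met by a child, the parent or an individual.

Next, $O_K$ maps into every model of $K$ by a map that preserves facts and fixes constants. The map is defined by induction on depth, sending each child to an element that meets the corresponding demand. This proves (i).

(ii) Since $R\ne\emptyset$, an element meeting $(R,N)$ at $e$ is a neighbor of $e$. It is not the parent or an individual, by the tests in Algorithm 1. It is not another child, because distinct demands are incomparable. □

The languages generated over $K$ are thus those of $\mathcal L(O_K)$. Let $O_K^\ell$ be the set of facts about elements of depth at most $\ell$.

**Lemma 6.** *From $G$ one can compute a constant $c$ such that every $w\in L(G,O_K)$ belongs to $L(G,O_K^{c|w|})$.*

*Proof.* Let $F$ be the set of $O(|w|)$ facts used by a derivation of $w$. Divide the elements occurring in $F$ into components, joining two when a fact of $F$ links them by a slot. A component that contains an individual lies within depth $|F|$.

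Any other component has a topmost element $e$, and its members are paths $e\pi$ with $|\pi|\le|F|$. Let $e'$ be a shortest element that ends at the same vertex as $e$. Its depth is at most the number of vertices of $\Gamma$. Sending each $e\pi$ to $e'\pi$ preserves the types and links within the component. Do this for all such components, fix all other values, and apply Lemma 2(ii). □

### 5.2 The Classification Theorem

**Definition 8.** A terminology is *finite* if $\Gamma$ has no cycle. It is *exponential* if some vertex of $\Gamma$ lies on two distinct simple cycles. Otherwise it is *polynomial*.

Algorithm 1 decides which case holds. The names reflect the familiar dichotomy for the growth of regular languages (Szilard, Yu, Zhang, & Shallit, 1992). In the polynomial case every strongly connected component of $\Gamma$ is a single vertex or a simple cycle. A path is then determined by its start, its edges between components, and its number of steps within each component. Hence $O_K^\ell$ has size polynomial in $\ell$.

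**Theorem 3 (Classification Theorem).** *For every terminology $K$, the class $\mathcal L(O_K)$ has the properties shown in Table 1.*

| $K$ | Languages | All semilinear | Contains $\mathit{Copy}$ | Emptiness, given $G$ |
|---|---|---|---|---|
| finite | exactly the context-free ones | yes | no | decidable |
| polynomial | all in P | no | no | undecidable |
| exponential | all in NP, some NP-complete | no | yes | undecidable |

Table 1: The three kinds of terminology and their consequences for LWFGs

*Proof.* If $K$ is finite, then so is $O_K$. The first row follows from Lemma 2(iii) and the standard properties of context-free languages.

*Upper bounds.* For any $K$, a certificate for $w\in L(G,O_K)$ is a set $F\subseteq O_K^{c|w|}$ of $O(|w|)$ facts, with elements written as paths. One checks in polynomial time that these are facts of $O_K$. By Lemma 2(iii) and context-free parsing, one also checks $w\in L(G,F)$ in polynomial time. Thus all the languages are in NP. If $K$ is polynomial, we can take $F=O_K^{c|w|}$ without guessing, so they are in P.

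In the polynomial case, Lemmas 6 and 2(iii) also show that polynomially many ground categories suffice to derive all strings of length $2n$ in $L(G,O_K)$. By Lemma 4(iii), this language is not $\mathit{Copy}$.

*Moving through $O_K$.* Suppose $\Gamma$ has a cycle $\gamma$ at a vertex $q$. Let $e_0$ be an element ending at $q$. The statement "$y$ meets $(R,N)$ at $x$" is a body. We chain such bodies along $e_0$ and along $\gamma$, with fresh intermediate variables at each use. By Lemma 5(ii) we obtain bodies with these properties:

- $at(x)$ can be made true iff $x=e_0$;
- if $x$ ends at $q$, then $step_\gamma(x,y)$ can be made true iff $y=x\gamma$.

The elements $e_i=e_0\gamma^i$ are distinct. Take the rules
$$P(x)\to a:at(x),\qquad P(y)\to P(x)\,a:step_\gamma(x,y).$$
Then $P(e_i)$ derives only $a^{i+1}$, and $P(u)$ derives nothing for any other value $u$. Adding
$$S(x)\to P(x)\,a\,P(x)\,a,\qquad S(x)\to S(x)\,P(x)\,a$$
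gives $\{a^n\mid n\text{ is composite}\}$, which is not semilinear.

*Emptiness.* Given a two-counter machine, make each state a category of arity 2. The initial state $I$ has the rule $I(x,y)\to a:at(x),at(y)$. A transition from $A$ to $B$ on the first counter gives the appropriate rule below, and the second counter is treated symmetrically:
$$\begin{aligned}
&\text{increment:}&&B(x',y)\to A(x,y)\,a:step_\gamma(x,x'),\\
&\text{decrement:}&&B(x',y)\to A(x,y)\,P(x')\,a:step_\gamma(x',x),\\
&\text{zero test:}&&B(x,y)\to A(x,y)\,a:at(x).
\end{aligned}$$
In the decrement rule, $P(x')$ ensures that $x'$ is some $e_i$, so the stated property of $step_\gamma$ applies. By induction, $A(u,u')$ derives a string iff $(u,u')=(e_i,e_j)$ for a configuration $(A,i,j)$ reachable from $(I,0,0)$. With the halting state as start category, the language is non-empty iff the machine halts. This is undecidable (Minsky, 1967).

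*The exponential case.* Choose $q$ on two distinct simple cycles $\gamma_0,\gamma_1$. Each returns to $q$ only at its end, so neither is a prefix of the other. The elements $e_w=e_0\gamma_{w_1}\cdots\gamma_{w_n}$ are therefore distinct for distinct bit strings $w$. For $\sigma\in\{0,1\}$ take
$$W(y)\to\sigma:at(x),step_{\gamma_\sigma}(x,y),\qquad W(y)\to W(x)\,\sigma:step_{\gamma_\sigma}(x,y).$$
Then $W(u)$ derives $w$ iff $u=e_w$. The rule $S\to W(x)\,W(x)$ generates $\mathit{Copy}$. Theorem 2 gives an NP-hard language, which is in NP by the upper bound. □

The learning method of Muresan et al. starts from one *representative example* for each rule, a phrase of least derivation height among those the rule derives. Theorem 3 limits what can be promised about these examples.

**Corollary 1.** *Over a terminology that is not finite, it is undecidable whether a rule of an LWFG has a representative example. No computable function of the grammar bounds the length of the shortest one when it exists.*

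*Proof.* Consider the new start rule that Lemma 1 adds to the counter machine grammar. It has a representative example iff the machine halts. Membership is decidable by Lemmas 2 and 6, so a computable length bound would decide halting. □

The classification also applies to query answering itself. Call a $k$-query in which $\vee$ is also allowed a *positive $k$-query*.

**Corollary 2.** *If $K$ is finite or polynomial, satisfiability of positive $k$-queries in $O_K$ is in P for every $k$. If $K$ is exponential, it is NP-complete for all sufficiently large $k$.*

*Proof.* Add $Q(\bar x)\to\vee\,Q(\bar x)\,T$ and $Q(\bar x)\to\vee\,T\,Q(\bar x)$ to the rules for $Q$ in Theorem 1. Here $T$ is a context-free category that derives all positive $k$-queries. With start category $Q$, the grammar generates the satisfiable ones, and the upper bounds follow.

For hardness, the set $\{e_w\mid |w|=p,\ w_i=\sigma\}$ is defined by a positive query of size $O(p)$ with boundedly many variables. The query starts from $at$ and takes $p$ steps, reusing variables. The $i$th step is $step_{\gamma_\sigma}$, and the others are $step_{\gamma_0}\vee step_{\gamma_1}$. Substitute these queries, with one common free variable, for the literals of a conjunction of clauses. The result is satisfiable iff the clauses are. □

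## 6. Linguistic Relevance: Noun Compounds

The hard grammars above were designed for the purpose. We now consider the grammar that Muresan et al. (2005, Section 7 and Appendix B) learned for compounds such as "skin disease treatment". With the preterminal and the agreement attributes suppressed, and $a$ ranging over the nouns, its rules are
$$\begin{aligned}
&Na(X,Y)\to a:\ X.isa=a,\ Y.P=X, &\qquad& Na(Y,Z)\to Na(X,Y)\,Na(Y,Z),\\
&Nc(X)\to a:\ X.isa=a, && Nc(Y)\to Na(X,Y)\,Nc(Y).
\end{aligned}$$
Call this grammar $G_{nc}$, with start category $Nc$. A derivation amounts to the following choices.

- Each word except the last *modifies* one later word, and no two of these arcs cross.
- Each word denotes an element of its concept.
- Some slot links the element of each modified word to the element of its modifier.

Every derivation gives such an analysis. Conversely, splitting a phrase after the leftmost modifier of its last word recovers a derivation.

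**Theorem 4.** *There is a terminology $K$ with one slot such that, on a vocabulary of eight nouns, $L(G_{nc},O_K)$ is NP-complete.*

The terminology is a tree of truth assignments with side paths through which satisfied clauses escape. This device is adapted from Kikot et al. (2011) and Bienvenu et al. (2017). In their reductions the input specifies the query tree. Here the grammar permits every bracketing, so the string must force the intended one.

*Proof.* Membership in NP follows from Theorem 3.

*The terminology.* The nouns are $\mathit{goal}$, $\mathit{top}$, $\mathit{end}$, the marks $+,-,o$, and two *fillers* $a_0,a_1$. For each parity $\pi\in\{0,1\}$ and sign $v\in\{+,-\}$ there are auxiliary concepts $V_{\pi,v}$, $E_{\pi,v}$ and $Z_\pi$. The only assertion is $V_{0,+}(c)$. With $\pi'=1-\pi$, and with each conjunct standing for a separate axiom, the axioms are
$$\begin{aligned}
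V_{\pi,v}&\sqsubseteq\exists s^-.V_{\pi',+}\sqcap\exists s^-.V_{\pi',-}\sqcap\exists s.E_{\pi',v}\sqcap\exists s.a_\pi\sqcap(+)\sqcap(-)\sqcap o,\\
V_{0,v}&\sqsubseteq\exists s^-.\mathit{goal}\sqcap\mathit{top},\\
E_{\pi,v}&\sqsubseteq\exists s.Z_{\pi'}\sqcap\exists s.a_\pi\sqcap v,\\
Z_\pi&\sqsubseteq\exists s.Z_{\pi'}\sqcap\exists s.a_\pi\sqcap(+)\sqcap(-)\sqcap o\sqcap\mathit{end}.
\end{aligned}$$
In $O_K$ every element has one child for each existential conjunct that applies to it. Say that $e$ *points to* $e'$ if $e.s=e'$. The $V$-elements form a binary tree. Each points to its parent, if it has one, and to an $E$-element of its own sign, from which a path of $Z$-elements starts. Parity alternates along these links. Each of these elements also points to one filler element of its own parity. A $\mathit{goal}$-element points only to its $V$-element.

Every analysis therefore has four properties:

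(a) a filler has no modifiers;

(b) no word is modified by both $a_0$ and $a_1$;

(c) $\mathit{top}$ does not modify $\mathit{top}$;

(d) all modifiers of an occurrence of $\mathit{goal}$ denote the same $V$-element, so none is a filler.

*The reduction.* For a clause $\lambda_1\cdots\lambda_p$, form the block
$$f_0\,f_1\cdots f_{p+1}\;d_{p+1}\,d_p\cdots d_1\,d_0,$$
where $f_i=a_{i\bmod2}$, $\;d_{p+1}=\mathit{end}$, $\;d_i=\lambda_i$ for $1\le i\le p$, and $d_0=\mathit{top}$. Given $m$ clauses, concatenate their blocks and append $\mathit{goal}$.

*The bracketing is forced.* We claim that in every analysis and every block, $f_i$ modifies $d_i$, $\;d_{i+1}$ modifies $d_i$, and $d_0$ modifies $\mathit{goal}$. We argue from the last block to the first. The hypothesis at block $j$ is that no word in blocks $1,\dots,j$ modifies a word in blocks $j+1,\dots,m$. It is vacuous for $j=m$.

By the hypothesis, (a) and (d), the fillers of block $j$ modify $d$-words of that block. If two fillers modified the same word, so would all fillers between them, since arcs do not cross. Two adjacent fillers would then violate (b). The $p+2$ fillers are therefore matched bijectively with the $p+2$ words $d_i$, and the arcs are nested. Thus $f_i$ modifies $d_i$. The word $d_{i+1}$ lies under this arc and immediately precedes $d_i$, so it modifies $d_i$. By the hypothesis, $d_0$ modifies $\mathit{goal}$.

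Suppose a word of an earlier block modifies a word of block $j$. By (a) and the arc from $f_0$ to $d_0$, it modifies $d_0$. The last word of block $j-1$ is either that word or lies under its arc. It too must then modify a word of block $j$, hence $d_0$. This contradicts (c). So the hypothesis holds at $j-1$, and the claim follows.

*Correctness.* Suppose the string has an analysis. By (d), all words $d_0$ denote one $V$-element $x_0$. Let $x_1,x_2,\dots$ be its successive ancestors. Make variable $i$ true iff $x_{i-1}$ exists and has sign $+$.

In each block, $d_0,\dots,d_{p+1}$ denote a directed path from $x_0$ to a $Z$-element. For some $i$ with $1\le i\le p$, this path follows $x_0,\dots,x_{i-1}$ and enters the $E$-element of $x_{i-1}$ at $d_i$. The only noun to which that element belongs is the sign of $x_{i-1}$. Hence $\lambda_i$ equals this sign, and the clause is satisfied.

Conversely, given a satisfying assignment, choose a $V$-element $x_0$ of even depth at least $p$ such that the signs of $x_0,\dots,x_{p-1}$ spell the assignment. For each clause, follow the path just described, leaving the tree at a true literal. Every $d_i$ then denotes a member of its concept, of parity $i\bmod2$, which points to an element for $f_i$. The $\mathit{goal}$-element of $x_0$ completes the analysis. □

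The running time that Muresan et al. state for grammar induction charges a cubic cost to each parse. Unless P = NP, no polynomial bound of this kind holds for all ontologies, even for these four rules.

The polynomial terminologies offer an intermediate option. With copies of the category $P$ for four different words, the rule $S\to P_a(x)\,P_b(y)\,P_c(x)\,P_d(y)$ generates the crossing pattern $a^ib^jc^id^j$. These terminologies can thus match counts across a sentence while keeping parsing polynomial, but they cannot copy arbitrary sequences.

## 7. Conclusions

We have studied how the languages of Lexicalized Well-Founded Grammars depend on the ontology. An ontology adds no generative power exactly when it has finite index, and otherwise it yields a language that is not multiple context-free (Theorem 1). If it permits copying, it permits an NP-hard language (Theorem 2). Mild context-sensitivity therefore cannot be obtained by the choice of ontology alone, and requires a restriction on the grammars. Both proofs share head variables among unboundedly many phrases, as coordination and repeated modification do, so this sharing is the natural thing to restrict.

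For $\mathcal{ELHI}$ terminologies, the cycles of a computable finite graph determine which of three cases holds (Theorem 3). The hardest case is reached by a learned grammar of noun compounds (Theorem 4).

The two gap theorems apply to any axioms that have a universal model, but the classification does not cover transitive slots or existential rules of higher arity. With transitivity, an ontology can have finite index without being equivalent to a finite one, as the example in Section 3.1 shows. Classifying those ontologies remains open.
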